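# The Score Covariance Determines the Bond Dimension of MPO Born Machines for Quadratically Coupled Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a polynomial, the bond dimension that a matrix product operator Born machine (MPO-BM) needs to approximate a given target. The result covers log-Sobolev densities on $\mathbb R^D$ whose potential is a finite-range term plus an arbitrary quadratic form of bounded norm. For errors $\epsilon\le 1/D$, the optimal bond dimension $R$ satisfies $\log(R/\epsilon)\asymp\Psi(\epsilon)$. Here $\Psi$ is an explicit function of the singular values of the off-diagonal blocks of the score covariance. The lower bound is unconditional and holds for each target. It applies in total variation to mixed states, arbitrary features and signed tensor trains. The upper bound is attained by a pure state, which we construct from score queries in time $\mathrm{poly}(R/\epsilon)$. In particular, polynomial bond dimension suffices if and only if, for some $\nu<2$, the singular values across every cut satisfy $\sum_k\sigma_k^\nu=O(\log D)$.

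## 1 Introduction

Tensor-network Born machines describe a high-dimensional density by a chain of small tensors, and their marginals are computed by contracting the chain (Han et al., 2018; Glasser et al., 2019). The cost is set by the bond dimension $R$.

Li et al. (2026) studied the approximation complexity of MPO-BMs. They proved that finding a KL-accurate model is NP-hard in the worst case. They also proved that polynomial $R$ suffices for log-Sobolev targets whose Fisher loss induces a local gapped Hamiltonian, up to an error floor fixed by the features. The first result does not rule out a compact model for any target. The second is a sufficient condition and comes without an algorithm. Three questions remain.

(i) How large must $R$ be for a given target?

(ii) Can mixed states or target-adapted features reduce it?

(iii) Can a model of about that size be computed from the score?

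We answer all three, up to polynomial factors, for chain-structured targets with an additional quadratic coupling $J$. The matrix $J$ may be dense and need not decay with distance. The class contains the well-conditioned Gaussians and the weakly coupled $\phi^4$ models on arbitrary graphs.

Our contributions are the following.

- We prove a lower bound on the rank of every function that is close to the target in $L^1$. This is the main technical result. It uses neither a log-Sobolev inequality nor a complexity assumption.
- We prove a matching upper bound for pure states. It has no error floor and assumes neither locality nor a gap of the induced Hamiltonian.
- We construct such a state from score queries. An accurate model can therefore be computed in polynomial time exactly when one of polynomial size exists.

## 2 Preliminaries

**Notation.** Let $D\ge2$. We write $|x|$ for the Euclidean norm. For a matrix $M$, $\sigma_k(M)$ are its nonzero singular values, $\|M\|_{S^\nu}$ is its Schatten norm, and $\|M\|$ is its spectral norm. For a $D\times D$ matrix, $M^{(d)}$ is the block with rows $\le d$ and columns $>d$. The letter $C$ denotes constants that depend only on the parameters $r,c,L$ below and may change from line to line. The symbol $\asymp$ hides such constants.

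### 2.1 MPO Born Machine

Let $\phi:\mathbb R\to\mathbb R^K$ have orthonormal components, and put $\Phi(x)=\bigotimes_d\phi(x_d)$. An MPO-BM is a density $q_\rho=\Phi^\top\rho\,\Phi$, where $\rho\succeq0$ has unit trace and is a matrix product operator. It is *pure* if $\rho=\theta\theta^\top$. If $\theta$ is a matrix product state (MPS) of bond dimension $R$, then $\theta\theta^\top$ has bond dimension at most $R^2$.

A real function has *rank at most $R$ across cut $d$* if it equals $\sum_{a\le R}u_a(x_{\le d})\,v_a(x_{>d})$. An MPO-BM of bond dimension $R$ has rank at most $R$ across every cut, whatever its features.

### 2.2 Score-Based Variational Inference

The score of $p$ is $s=\nabla\log p$. For a unit vector $g\in L^2$, the Fisher divergence of the density $g^2$ is
$$D_F(g^2\Vert p)=\|2\nabla g-sg\|_2^2 .$$
We say that $p$ satisfies $LSI(c)$ if $\operatorname{Ent}_p(f^2)\le\frac2c\,\mathbb E_p|\nabla f|^2$ for all locally Lipschitz $f$. This implies $D_{\rm KL}(q\Vert p)\le D_F(q\Vert p)/(2c)$. It also implies $\operatorname{Cov}(X)\preceq I/c$ and Gaussian concentration of Lipschitz functions (Bakry et al., 2014).

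### 2.3 Targets and Cut Spectra

Our targets have the form
$$p(x)\propto\exp\big(-U(x)-\tfrac12x^\top Jx\big),\tag{1}$$
where $J$ is symmetric and $U$ is a sum of $C^2$ functions, each depending on at most $r+1$ consecutive coordinates. The constants $r$, $c\le1$ and $L\ge1$ do not depend on $D$. We use three assumptions.

- **(A1)** $\|J\|\le L$, and $\mathbb E_ps_i^2\le L$ for every $i$.
- **(A2)** $p$ satisfies $LSI(c)$.
- **(A3)** $|\mathbb E_pX|\le D^L$, and $|s(x)|+\|\nabla s(x)\|\le(D+|x|)^L$.

**Definition 2.1 (Cut complexity).** For $0<t\le\frac12$, let
$$f_t(u)=\frac ut\Big[\Big(1+\frac1u\Big)^t-1\Big],\qquad \mathcal H_t(M)=\sum_kf_t\big(\sigma_k(M)^2\big).$$
For $0<\epsilon<1$, define
$$\Psi_d(\epsilon)=\inf_{0<t\le1/2}\Big\{\mathcal H_t(J^{(d)})+\frac{\log(1/\epsilon)}t\Big\},\qquad\Psi(\epsilon)=\max_{1\le d<D}\Psi_d(\epsilon).$$

The function $\Psi$ is nonincreasing. Since $0\le f_t\le 1$, the definition gives
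$$2\log\tfrac1\epsilon\le\Psi(\epsilon)\le D+2\log\tfrac1\epsilon,\qquad\Psi(\epsilon^\kappa)\le\kappa\,\Psi(\epsilon)\quad(\kappa\ge1).\tag{2}$$

**Remark 2.2 (Score covariance).** Under (A2) and (A3), integration by parts gives $\mathbb E_p[ss^\top]=J+\mathbb E_p\nabla^2U$. The last matrix is banded, so it affects at most $r$ rows of each cut block. By Lemma A.1, replacing $J$ with $\mathbb E_p[ss^\top]$ changes $\Psi$ by at most $r$. Thus $\Psi$ can be read off the covariance of the score.

## 3 Main Results

We first bound the rank from below and then construct a model that meets the bound. Together these give the characterization in Section 3.3.

### 3.1 A Lower Bound for Every Target

**Theorem 3.1 (Rank lower bound).** *Let $p$ have the form (1) and satisfy (A1). If a function $q$ has rank at most $R$ across cut $d$ and $\|p-q\|_1\le\epsilon\le10^{-3}$, then*
$$\Psi_d(\epsilon)\le C\log(RD/\epsilon).$$

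The function $q$ need not be nonnegative, smooth or a square. The Schmidt coefficients of $\sqrt p$ therefore do not constrain it directly.

The proof has two parts. Operations that act separately on the two sides of the cut reduce the target to a weakly coupled bipartite Ising model without external fields. For that model, we pair $q$ with exponential kernels whose coupling matrix is complex. If $q$ has low rank, the pairing is an analytic function that remains small on a large domain. It then yields a rational approximation to an exponential that is too accurate for its degree. The details are in Appendix B.

**Remark 3.2 (Constant error).** Since $\mathcal H_t$ increases with $t$, an error of $10^{-3}$ already forces
$$C\log(RD)\ge\sum_k\sigma_k^2\log(1+\sigma_k^{-2}),\qquad\sigma_k=\sigma_k(J^{(d)}).$$
For a well-conditioned Gaussian, the mutual information across the cut has order $\sum_k\sigma_k^2$. It misses the logarithmic factor.

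**Remark 3.3 (Other architectures).** If $r=0$, the form (1) is invariant under permutations of the coordinates. The theorem then applies to every bipartition, and hence to every variable ordering and every tree tensor network.

### 3.2 Matching Approximation Guarantees

#### 3.2.1 Representation

**Theorem 3.4 (Low-rank amplitude).** *Assume (A1) and (A2). For every cut $d$ and every $0<\delta\le1/D$, some function of rank at most $\exp(C\Psi_d(\delta))$ across that cut is within $\delta$ of $\sqrt p$ in $L^2$.*

We group the singular values into bands, expand the interaction in each band, and truncate the expansions jointly. The error is measured relative to $\sqrt p$, so only concentration under $p$ itself is needed. The proof is in Appendix C.1.

#### 3.2.2 Construction from finitely many queries

We count real arithmetic, elementary functions, and Gaussian or uniform random draws at unit cost. The algorithm knows $r,c,L$. It accesses $p$ only by evaluating $s$.

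**Theorem 3.5 (Construction from the score).** *Assume (A1)–(A3). Given $0<\epsilon\le\frac12$ and a number $\bar\Psi\ge\Psi(\epsilon/D)$, a randomized algorithm uses at most $e^{C\bar\Psi}$ operations and score queries. With probability at least $0.9$, it outputs a pure MPO-BM $q$ with bond dimension at most $e^{C\bar\Psi}$ and $K\le(D/\epsilon)^C$ sine features, such that*
$$D_F(q\Vert p)\le\epsilon,\qquad D_{\rm KL}(q\Vert p)\le\epsilon .$$

The proof is in Appendix C.2.

### 3.3 The Approximation Complexity

**Theorem 3.6 (Characterization).** *Assume (A1)–(A3) and let $0<\epsilon\le1/D$. Let $R(\epsilon)$ be any one of the following:*

1. *the least $R$ such that some function of rank at most $R$ across every cut has $L^1$ error at most $\epsilon$;*
2. *the least bond dimension of an MPO-BM, with any features, that has KL error at most $\epsilon$;*
3. *the least bond dimension of a pure MPO-BM that has Fisher divergence at most $\epsilon$.*

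*Then*
$$\boxed{\ \log\big(R(\epsilon)/\epsilon\big)\asymp\Psi(\epsilon).\ }$$
*Given any $\bar R\ge R(\epsilon)$, a pure MPO-BM that meets all three error criteria can be computed from score queries in time $(\bar R/\epsilon)^C$, with probability at least $0.9$.*

**Corollary 3.7 (When polynomial bond dimension suffices).** *For a family of targets satisfying (A1)–(A3) with fixed $r,c,L$, the following are equivalent.*

1. *MPO-BMs of bond dimension $\mathrm{poly}(D)$ attain KL error $1/D$.*
2. *For some $0<\nu<2$, $\ \max_d\sum_k\sigma_k(J^{(d)})^\nu=O(\log D)$.*
3. *For every $\epsilon$, a pure MPO-BM with KL and Fisher errors at most $\epsilon$ can be computed from score queries in randomized time $\mathrm{poly}(D,1/\epsilon)$.*

Both statements are proved in Appendix C.3.

**Remark 3.8 (Examples).** Let $U=\frac12|x|^2+\frac\beta4\sum_ix_i^4$ with fixed $\beta\ge0$, and let $\|J\|\le0.6$. The Bakry–Émery criterion gives (A2). Then (A1) follows from $\mathbb Es_i^2=1+J_{ii}+3\beta\,\mathbb Ex_i^2$, and (A3) is immediate. In the last four rows below, the two halves of the chain are coupled by $\frac12D^{-\kappa}$ times a Hadamard matrix.

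| Coupling | Order of $\log(R/\epsilon)$ at $\epsilon=1/D$ |
|---|---|
| Chain | $\log D$ |
| Square grid with constant couplings, ordered by rows | $\sqrt D$ |
| Dense, $\kappa>1$ | $\log D$ |
| Dense, $\kappa=1$ | $(\log D)^2/\log\log D$ |
| Dense, $\frac12<\kappa<1$ | $D^{2-2\kappa}\log D$ |
| Dense, $\kappa=\frac12$ | $D$ |

At $\kappa=1$, every cut block has bounded Frobenius norm, and the Gaussian target has bounded mutual information across every cut. So $\nu=2$ cannot be allowed in Corollary 3.7. An area law for mutual information does not imply bond dimension $\mathrm{poly}(D,1/\epsilon)$.

## 4 Related Work

**Tensor-network-based probabilistic modeling.** Glasser et al. (2019) separate pure, purified and signed models for exact representation. Theorem 3.6 shows that pure, mixed and signed models are polynomially equivalent for approximating our targets.

The closest rank estimates are due to Rohrbach et al. (2022). They prove $L^2$ upper bounds for Gaussian densities whose precision blocks have low rank or exponentially decaying singular values. We use their idea of expanding the interaction in the singular coordinates of a cut block. Our results cover arbitrary spectra and non-Gaussian targets, and they include a converse.

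**Entanglement without locality.** The form of $\Psi$ recalls the Rényi-entropy truncation bound of Verstraete and Cirac (2006). Kim et al. (2025) obtain polynomial bond dimension for quantum chains whose interactions decay faster than the inverse square of the distance. Shiu and Huang (2027) bound Rényi entropies of purified Gibbs states by the total crossing strength.

Kim and Kuwahara (2026a) control ground-state entanglement by square-summed couplings. For a quantum model with a flat coupling spectrum, Kim and Kuwahara (2026b) prove entanglement entropy $\Theta(D^{2-2\kappa}\log D)$, the same order as in Remark 3.8. These results concern a prescribed quantum state. Theorem 3.1 concerns every low-rank function close to a prescribed density.

**Score-based variational inference.** EigenVI (Cai et al., 2024) minimizes the Fisher divergence through an eigenvalue problem of size $K^D$. Cong et al. (2026) give an MPO-based algorithm with empirical evidence of scalability.

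Our algorithm combines known ingredients. These are the sweep of TT-SVD and MPS tomography (Oseledets, 2011; Cramer et al., 2010), the ratio estimator of Van den Nest (2011), and the Langevin analysis of Dalalyan (2017). The guarantee relative to the best MPO-BM comes from Theorems 3.1 and 3.4.

**Lower-bound techniques.** Testing a low-rank matrix against a kernel of small spectral norm is the discrepancy method of communication complexity (Linial and Shraibman, 2009; Sherstov, 2011). Our reduction uses the Hubbard–Stratonovich transformation, as in Bauerschmidt and Bodineau (2019), and the duplicated variables of Ginibre (1970).

## 5 Discussion and Conclusion

**Mixed states and adapted features save at most a polynomial.** Li et al. (2026) propose both as routes to better guarantees. For targets of the form (1), neither changes the order of $\log(R/\epsilon)$. They may still matter in practice, since our constants are large and our feature dimension grows with $D/\epsilon$.

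**The assumptions limit the scope.** We need an LSI constant independent of $D$, whereas Li et al. allow an inverse-polynomial constant together with a Hamiltonian gap. Our long-range interactions must be quadratic. For $\epsilon\gg1/D$, the lower and upper bounds involve $\Psi(\epsilon)$ and $\Psi(\epsilon/D)$ respectively, and these need not be comparable.

**Conclusion.** For quadratically coupled log-Sobolev targets, the cut spectra of the score covariance determine the optimal bond dimension up to a polynomial. A model of that size can be computed from the score in comparable time.

## A Analytic Preliminaries and Proofs

**Lemma A.1 (Cut functionals).** *Set $f_t(0)=0$.*

*(a) We have $f_t(u)=u\int_0^{\log(1+1/u)}e^{tv}\,dv$, which increases with $t$. Also $f_t(u)\le\min\{1,\ u^{1-t}/t,\ 2\sqrt u\}$.*

*(b) The function $f_t$ is concave and operator monotone. In particular, $f_t(\kappa u)\ge\kappa f_t(u)$ for $0\le\kappa\le1$, and $\mathcal H_t$ does not increase on passing to a submatrix.*

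*(c) For every coordinate projection $P$, $\mathcal H_t(PM)\ge\operatorname{tr}\big(Pf_t(MM^\top)\big)$. Hence $\mathcal H_t$ is subadditive over partitions of the rows or of the columns.*

*Proof.* Part (a) follows from $(1+v)^t\le1+\min\{tv,v^t\}$ and $f_t\le f_{1/2}$. Part (b) follows from the Stieltjes representation
$$f_t(u)=\frac{\sin\pi t}{\pi t}\int_0^1\frac u{u+v}\Big(\frac{1-v}v\Big)^t\,dv .$$
For (c), take an eigenbasis of $PMM^\top P$ in the range of $P$, and apply Jensen's inequality to each basis vector. ∎

**Lemma A.2 (Exponential moments).** *Let the law of $X$ satisfy $LSI(c)$.*

*(a) If $G\ge0$ is locally Lipschitz and $|\nabla G|^2\le cG/2$, then $\log\mathbb Ee^G\le2\,\mathbb EG$.*

*(b) If $\mathbb EX=0$ and $M$ is symmetric with $\|M\|\le c/6$, then*
$$\log\mathbb E\exp\big(X^\top MX-\mathbb EX^\top MX\big)\le8\|M\|_{S^2}^2/c^2 .$$

*Proof.* Bobkov and Götze (1999, Theorem 2.1) prove that $\mathbb Ee^{G-\mathbb EG}\le\mathbb Ee^{|\nabla G|^2/c}$ for integrable, locally Lipschitz $G$. For (a), apply this to $G_n=\min\{G,n\}$. It gives $\mathbb Ee^{G_n}\le e^{\mathbb EG}(\mathbb Ee^{G_n})^{1/2}$, and we let $n\to\infty$.

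For (b), the same inequality bounds the expectation by $\mathbb Ee^G$ with $G=4|MX|^2/c$. This function satisfies $|\nabla G|^2\le16\|M\|^2G/c\le cG/2$ and $\mathbb EG\le4\|M\|_{S^2}^2/c^2$. Now use (a). ∎

## B Rank Lower Bounds

In Sections B.1 and B.2, all constants are absolute. Expectations, densities and norms refer to independent uniform sign vectors $\xi,\zeta$. For complex matrices, $\langle A,B\rangle=\sum_{ij}A_{ij}B_{ij}$, without conjugation. Define
$$T_B(\xi,\zeta)=\exp\big(\xi^\top B\zeta-\tfrac12\langle B,B\rangle\big).$$

### B.1 Exponential kernels with complex couplings

**Lemma B.1.** *There are $a_0,C_0>0$ such that, for every complex $B$ with $\|B\|\le a_0$, the operator with kernel $T_B$ has $L^2\to L^2$ norm at most $\exp(C_0\|B\|_{S^4}^4)$.*

*Proof.* Let $T$ have kernel $e^{\xi^\top B\zeta}$. Put $\Theta=(B\ \ \bar B)$ and $\omega=(\zeta,\zeta')$, where $\zeta'$ is an independent copy of $\zeta$. Then
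$$\|T\|^4\le\|T^*T\|_{S^2}^2=\mathbb E\prod_i\big|\cosh(\Theta\omega)_i\big|^2 .$$

The function $\gamma(v)=v^4/(1+v^2)$ is convex and increasing on $[0,\infty)$, and $(\gamma')^2\le16\gamma$. For all complex $z$,
$$|\cosh z|^2\le\exp\big(\operatorname{Re}(z^2)+C\gamma(|z|)\big).$$
For $|z|\le1$ this follows from the Taylor series of $\log\cosh$. For $|z|\ge1$ it follows from $|\cosh z|^2\le e^{(\operatorname{Re}z)^2}$.

The matrix $\operatorname{Re}(\Theta^\top\Theta)$ has trace $2\operatorname{Re}\langle B,B\rangle$. Let $M$ be its off-diagonal part, and let $\Gamma(\omega)=C\sum_i\gamma(|(\Theta\omega)_i|)$. We obtain
$$\|T\|^4\le e^{2\operatorname{Re}\langle B,B\rangle}\;\mathbb E\,e^{\omega^\top M\omega+\Gamma(\omega)} .$$

Realize $\omega$ as the sign vector of $g\sim\mathcal N(0,\frac\pi2I)$. Then $\mathbb E[g\mid\omega]=\omega$ and $\mathbb E[g^\top Mg\mid\omega]=\omega^\top M\omega$. Since $\Gamma$ is convex, Jensen's inequality and Cauchy–Schwarz bound the last expectation by
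$$\big(\mathbb Ee^{2g^\top Mg}\big)^{1/2}\big(\mathbb Ee^{2\Gamma(g)}\big)^{1/2}.$$

For the first factor, $\operatorname{tr}M=0$, $\|M\|\le Ca_0^2$ and $\|M\|_{S^2}^2\le C\|B\|_{S^4}^4$. For the second, $|\nabla\Gamma|^2\le Ca_0^2\,\Gamma$ and
$$\mathbb E\Gamma(g)\le C\sum_i(BB^*)_{ii}^2\le C\|B\|_{S^4}^4 .$$
When $a_0$ is small, Lemma A.2 bounds both factors by $\exp(C\|B\|_{S^4}^4)$. ∎

### B.2 Bipartite Ising models

**Proposition B.2.** *There are $a,C_*>0$ with the following property. Let $A$ be a real matrix with at most $D$ rows and $\|A\|\le a$, and let $\pi_A\propto e^{\xi^\top A\zeta}$ be the associated density. Suppose that $q(\xi,\zeta)$ has rank at most $R$ and $\mathbb E|\pi_A-q|\le\epsilon\le\frac1{10}$. Put $\ell=\log(1/\epsilon)$ and $\mu=\log(RD/\epsilon)$. Then*
$$\mathcal H_t(A)\le C_*\mu\qquad\text{for all }0<t\le\ell/(C_*\mu).$$

*Proof.* Write $\sigma_k=\sigma_k(A)$, $w_k=\log(1/\sigma_k)$ and $\lambda=\sum_k\sigma_k^2$. We take $a$ small enough that $w_k\ge1$, $2\sqrt a\le a_0$ and $16C_0a^2\le1$. Step 3 imposes one more condition on $a$.

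*Step 1: truncate the low-rank factors.* By Jensen's inequality, $\mathbb Ee^{\xi^\top A\zeta}\ge1$. Lemma B.1 therefore gives $\mathbb E\pi_A^2\le e^{2\lambda}\,\mathbb ET_{2A}\le e^{3\lambda}$.

Take an Auerbach basis of the span of the functions $q(\xi,\cdot)$ in $L^1$. It yields $q=\sum_ju_j(\xi)v_j(\zeta)$ with at most $R$ terms, where
$$\|v_j\|_1=1,\qquad|u_j(\xi)|\le u(\xi):=\|q(\xi,\cdot)\|_1,\qquad\mathbb Eu\le2 .$$
Set $\eta=\frac12\epsilon^2e^{-3\lambda}$. Let $q'$ equal $q$ on the rectangle $\{u\le2/\eta\}\times\{\sum_j|v_j|\le R/\eta\}$, and zero elsewhere.

The complement of the rectangle has uniform measure at most $2\eta$. By Cauchy–Schwarz, its $\pi_A$-measure is at most $\epsilon$. Thus $\mathbb E|\pi_A-q'|\le2\epsilon$ and $\mathbb E|q'|\le2$. As an operator on $L^2$,
$$\|q'\|_{S^1}\le R\cdot\frac2\eta\cdot\sqrt{\frac R\eta}\le8R^2\epsilon^{-4}e^{6\lambda}.$$

*Step 2: two analytic functions.* Fix a real singular value decomposition of $A$. Call $B$ *admissible* if it is obtained by replacing each $\sigma_k$ with a complex number $b_k$ satisfying $|b_k|\le\sqrt{\sigma_k}$. Define
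$$F_0(B)=\frac{\mathbb ET_{A+B}}{\mathbb ET_A},\qquad F_1(B)=\mathbb E[q'T_B].$$
Then $F_0(0)=1$ and $\mathbb E[\pi_AT_B]=e^{\langle A,B\rangle}F_0(B)$.

For admissible $B$ we have $\|B\|_{S^4}^4\le\lambda$ and $\|A+B\|_{S^4}^4\le16\lambda$. Also $\mathbb ET_A\ge e^{-\lambda/2}$. Lemma B.1 and Step 1 give
$$|F_0(B)|,\ |F_1(B)|\le e^m,\qquad m:=\log(8R^2\epsilon^{-4})+(6+16C_0)\lambda.\tag{3}$$

If every $b_k$ is imaginary, then $|T_B|=e^{|b|^2/2}$ and $|e^{\langle A,B\rangle}|=1$. In that case
$$|F_0|,\ |F_1|\le2e^{|b|^2/2},\qquad\big|F_1-e^{\langle A,B\rangle}F_0\big|\le2\epsilon\,e^{|b|^2/2}.\tag{4}$$

*Step 3: an entropy bound.* We claim that
$$\sum_k\sigma_k^2w_k\le C\mu\qquad\text{and}\qquad m\le C\mu.\tag{5}$$

Let $\mathcal K=\{k:\sigma_k\ge1/D\}$, $S=\sum_{\mathcal K}\sigma_k^2w_k$ and $\delta=1/100$. Define $B(z)$ by $b_k=\delta\sigma_k\sinh(w_kz)$ for $k\in\mathcal K$, and $b_k=0$ otherwise. It is admissible on the strip $|\operatorname{Re}z|\le\frac12$. Put
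$$g_j(z)=F_j(B(z)),\qquad\varphi(z)=\frac{\delta^2}4\sum_{\mathcal K}\sigma_k^2\big(1-e^{-2w_kz}\big).$$

On the imaginary axis, $\operatorname{Re}\varphi=|b|^2/2$. For $\operatorname{Re}z\ge0$, we have $0\le\operatorname{Re}\varphi(z)\le\delta^2S|z|/2$. By (3) and (4), the functions $g_j(\pm z)e^{-\varphi(z)}$ are bounded by $e^m$ for $0\le\operatorname{Re}z\le\frac12$, and by $2$ for $\operatorname{Re}z=0$. The three-lines theorem gives
$$|g_j(z)|\le2e^{\Omega|z|}\quad\text{for }|\operatorname{Re}z|\le\tfrac12,\qquad\Omega:=2m+\delta^2S/2\ge2 .$$
By the Schwarz lemma, $|g_j(z)-g_j(0)|\le12\,\Omega|z|$ for $|z|\le1/\Omega$.

Suppose that $S\ge\max\{4\cdot10^4m,\ 100\log D\}$, and put $y=1/(\delta S)$. Then $\Omega y\le0.01$, and $w_ky\le1$ on $\mathcal K$. At $z=iy$ we have $|b|^2\le\delta^2yS=\delta$ and $\langle A,B\rangle=i\vartheta$, where
$$\vartheta=\delta\sum_{\mathcal K}\sigma_k^2\sin(w_ky)\in[0.84,1].$$
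Hence
$$\begin{aligned}0.8\le|e^{i\vartheta}-1|&\le|1-g_0(iy)|+|e^{i\vartheta}g_0(iy)-g_1(iy)|+|g_1(iy)-g_1(0)|+|g_1(0)-1|\\&\le0.12+3\epsilon+0.12+2\epsilon\le0.74,\end{aligned}$$
which is a contradiction.

The indices outside $\mathcal K$ contribute at most $1$ to $\sum_k\sigma_k^2w_k$. Therefore
$$\lambda\log(1/a)\le\sum_k\sigma_k^2w_k\le C(\mu+\lambda),$$
with $C$ independent of $a$. Choosing $\log(1/a)\ge2C$ proves (5).

*Step 4: a tail bound.* Choose $C_1\ge1$ so that $C_1\mu\ge\max\{4m,\ \sum_k\sigma_k^2w_k\}$. For $2\le w\le\mu$, set
$$\lambda_w=\sum_{k:\,w_k\ge w}\sigma_k^2,\qquad n=\lceil C_1\mu/w\rceil.$$
Then $\lambda_w\le n\le2C_1\mu/w$. Assume $\lambda_w>0$.

Take $b_k=\tau\sigma_k$ when $w_k\ge w$, and $b_k=0$ otherwise. This is admissible for $|\tau|\le e^{w/2}$. Let $P_j(\tau)$ be the Taylor polynomial of $F_j$ of degree $n-1$. By (3) and Cauchy's estimates, its error on $|\tau|\le1$ is at most $2e^{m-nw/2}\le\epsilon$. So (4) gives
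$$|E(y)|\le4\epsilon\,e^{n/2}\quad(0\le y\le1),\qquad E(y):=e^{i\lambda_wy}P_0(iy)-P_1(iy).$$

Let $\mathsf T$ be translation of $y$ by $1/(2n)$, and put $\omega=e^{i\lambda_w/(2n)}$. Then $|\omega-1|\ge\lambda_w/(3n)$. The operator $(\mathsf T-\omega)^n$ annihilates the first term of $E$, and $(\mathsf T-1)^n$ annihilates the second. Consider
$$Q(x)=(\omega-1)^{1-2n}\sum_{j=n}^{2n-1}\binom{2n-1}j(x-1)^j(\omega-x)^{2n-1-j}.$$
This polynomial is divisible by $(x-1)^n$. By the binomial theorem, $1-Q$ is divisible by $(x-\omega)^n$. It follows that $(Q(\mathsf T)E)(0)=P_0(0)=1$.

The degree of $Q$ is less than $2n$, and the absolute values of its coefficients sum to at most $(12n/\lambda_w)^{2n}$. Hence $1\le(12n/\lambda_w)^{2n}\cdot4\epsilon e^{n/2}$, so $\lambda_w\le31\,n\,e^{-\ell/(2n)}$. With $t=\ell/(20C_1\mu)$, this gives
$$w\lambda_w\le C\mu\,e^{-5tw}\qquad(2\le w\le\mu).\tag{6}$$

*Step 5: sum over scales.* Lemma A.1(a) gives $f_t(\sigma_k^2)\le6\sigma_k^2w_ke^{2tw_k}$. We split $\mathcal H_t(A)$ into three parts.

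- Indices with $w_k\le1/t$ contribute at most $C\mu$, by (5).
- For $w=2^j/t\le\mu$ with $j\ge0$, indices with $w<w_k\le2w$ contribute at most $12w\lambda_we^{4tw}\le C\mu e^{-2^j}$, by (6).
- Indices with $w_k>\mu$ contribute at most $2\sigma_k\le2/D$ each.

Thus $\mathcal H_t(A)\le C\mu$. Monotonicity in $t$ completes the proof. ∎

### B.3 Reduction to the Ising model

**Theorem 3.1 (restated).** *Under (A1), rank $R$ across cut $d$ and $L^1$ error $\epsilon\le10^{-3}$ imply $\Psi_d(\epsilon)\le C\log(RD/\epsilon)$.*

*Proof.* Put $\mu=\log(RD/\epsilon)$ and fix $t=\log(1/\epsilon)/(6C_*\mu)$. We may assume $C_*\ge1$, so $t\le\frac12$. It suffices to prove $\mathcal H_t(J^{(d)})\le C\mu$.

*Step 1: select separated sites.* Discard the rows of $J^{(d)}$ with index greater than $d-r$. Split the remaining rows, and the columns, into residue classes modulo $r+1$. By Lemma A.1, some pair of classes $I,I'$ gives a block $M=J_{II'}$ with
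$$\mathcal H_t(J^{(d)})\le r+(r+1)^2\,\mathcal H_t(M).\tag{7}$$
Each term of $U$ involves at most one site of $I\cup I'$.

*Step 2: leave one unknown bit at each selected site.* Let $h>0$ be a small constant, and draw $x\sim p$. For $i\in I\cup I'$, let $\beta_i\in\{0,1\}$ be the parity of $\lfloor x_i/h\rfloor$. Put $\beta_i=0$ at the other sites. With independent standard Gaussian vectors $g,g'$, reveal
$$o=\Big(x-h\beta,\quad h(L\,\mathrm{Id}-J_{II})^{1/2}\beta_I+g,\quad h(L\,\mathrm{Id}-J_{I'I'})^{1/2}\beta_{I'}+g'\Big).$$

Given $x-h\beta$, the function $U$ is affine in $\beta$. The Gaussian likelihoods cancel the couplings within $I$ and within $I'$, because $\beta_i^2=\beta_i$. So the conditional law of $\beta$ is
$$\pi_o(\beta)\propto\exp\big(\theta_o\cdot\beta-h^2\beta_I^\top M\beta_{I'}\big)$$
for some vector $\theta_o$.

Multiply $q$ by the same likelihoods and divide by the density of $o$. Each likelihood involves only one side of the cut, so the result $q_o(\beta)$ has rank at most $R$. Its error $e_o=\sum_\beta|\pi_o-q_o|$ satisfies $\mathbb Ee_o=\|p-q\|_1\le\epsilon$.

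The bits are nearly unbiased. Let $m_i$ be the conditional mean of $\beta_i$ given $o$ and all other bits. Flipping $\beta_i$ moves $x_i$ by $h$, and it moves a Gaussian mean by a vector $v$ with $|v|\le h\sqrt{2L}$. Comparing the two joint densities gives
$$2\,\mathbb E\big|m_i-\tfrac12\big|\le h\|\partial_ip\|_1+\|\mathcal N(v,\mathrm{Id})-\mathcal N(0,\mathrm{Id})\|_1\le h\sqrt L+h\sqrt{2L}.$$
Fix $h\le1$ so that $\mathbb E|m_i-\frac12|\le\frac1{12}$ and $h^2L\le a$.

*Step 3: remove the fields.* Given $o$, draw an independent $\tilde\beta\sim\pi_o$, and reveal $\Sigma=\beta+\tilde\beta$. Let $P$ and $P'$ project onto the sites of $I$ and $I'$ where $\Sigma_i=1$. On these sites, $\beta-\tilde\beta$ is a pair of sign vectors $(\xi,\zeta)$, and elsewhere it is zero. The field term depends only on $\Sigma$, and
$$\beta_I^\top M\beta_{I'}+\tilde\beta_I^\top M\tilde\beta_{I'}=\tfrac12\Sigma_I^\top M\Sigma_{I'}+\tfrac12\xi^\top PMP'\zeta .$$
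So the conditional law of $(\xi,\zeta)$ is $\pi_A$, with $A=-\frac12h^2PMP'$.

The function $q_o\otimes q_o$ has rank at most $R^2$. If $e_o\le1$, its distance from $\pi_o\otimes\pi_o$ is at most $3e_o$. Restrict it to the revealed value of $\Sigma$, which is a product set across the cut, and divide by the conditional probability of that value. This gives a rank-$R^2$ approximation of $\pi_A$. By Markov's inequality, its error exceeds $100\epsilon$ with probability at most $\epsilon+0.03<\frac1{16}$.

*Step 4: the surviving block is large.* Given $o,\beta_{I'},\tilde\beta_{I'}$, the projection $P'$ is fixed. Under this conditioning, for $i\in I$, the bits $\beta_i$ and $\tilde\beta_i$ are independent and $\beta_i$ has mean $m_i$. So $P_{ii}=1$ with conditional probability at least $\frac12-|m_i-\frac12|$.

By Lemma A.1(b), $0\le f_t(MP'M^\top)_{ii}\le f_t(MM^\top)_{ii}$. Lemma A.1(c) then gives
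$$\mathbb E\mathcal H_t(PMP')\ge\mathbb E\sum_iP_{ii}\,f_t(MP'M^\top)_{ii}\ge\tfrac12\mathbb E\mathcal H_t(MP')-\tfrac1{12}\mathcal H_t(M).$$
By symmetry, $\mathbb EP'_{jj}\ge\frac5{12}$, so $\mathbb E\mathcal H_t(MP')\ge\frac5{12}\mathcal H_t(M)$. Thus $\mathbb E\mathcal H_t(PMP')\ge\frac18\mathcal H_t(M)$. Since $\mathcal H_t(PMP')\le\mathcal H_t(M)$ always holds, we get $\mathcal H_t(PMP')\ge\frac1{16}\mathcal H_t(M)$ with probability at least $\frac1{16}$.

*Step 5: conclude.* Some outcome satisfies the conclusions of both Steps 3 and 4. Apply Proposition B.2 to it, with rank $R^2$ and error $100\epsilon$. Our choice of $t$ is allowed, because
$$\log\frac{R^2D}{100\epsilon}\le2\mu,\qquad\log\frac1{100\epsilon}\ge\frac13\log\frac1\epsilon .$$
By Lemma A.1(b), $\frac{h^4}{64}\mathcal H_t(M)\le\mathcal H_t(A)\le2C_*\mu$. Now use (7). ∎

## C Representation and Finite-Query Guarantees

Throughout this appendix, $\psi=\sqrt p$.

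### C.1 Low-rank approximation of the amplitude

**Theorem 3.4 (restated).** *Under (A1) and (A2), for $\delta\le1/D$, the amplitude $\psi$ is within $\delta$ of a function of rank at most $\exp(C\Psi_d(\delta))$ across cut $d$.*

*Proof.* Fix $t\in(0,\frac12]$ and put $\ell=\log(1/\delta)$ and $\mathcal H=\mathcal H_t(J^{(d)})$. We obtain error $C\delta$ with log-rank at most $C(\mathcal H+\ell/t)$. Replacing $\delta$ by $\delta/C$ then proves the theorem.

Translate $p$ to have mean zero. Write $x,y$ for the two sides of the cut, and $x_\partial$ for the last $\min\{r,d\}$ coordinates of $x$. Then
$$\psi=\alpha(x)\,\beta(x_\partial,y)\exp\big(-\tfrac12x^\top J^{(d)}y\big)$$
for some functions $\alpha,\beta$.

We use two elementary facts. First, a polynomial of degree $n$ in a bilinear form of rank $k$ has rank at most $\binom{k+n}n$. Second,
$$\sum_{j>n}v^j/j!\le e^{ev-n-1}\qquad(v\ge0).\tag{8}$$

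*Step 1: split the spectrum.* Fix a constant $w_0\ge1$ with $2e^{-3w_0/4}\le c/6$. Let $w$ range over $w_0,2w_0,4w_0,\dots,w_1$, where $w_1$ is the first of these values that is at least $\ell$. The number of values is $k_0\le C\ell$, and their sum is at most $C\ell$.

Band $w$ consists of the singular values in $(e^{-2w},e^{-w}]$, except that the last band takes all those in $(0,e^{-w_1}]$. Let $J_w$ be the corresponding part of $J^{(d)}$, and set
$$\lambda_w=\|J_w\|_{S^2}^2,\qquad Z_w=-\tfrac12\big(x^\top J_wy-\mathbb E\,x^\top J_wy\big).$$
The singular values above $e^{-w_0}$ form a matrix $J_\circ$ of rank $d_\circ\le C\mathcal H$. Put $Z_\circ=-\frac12x^\top J_\circ y$.

*Step 2: the large singular values.* Let $\mathcal E$ be the event that the projections of $x$ and $y$ onto the singular subspaces of $J_\circ$ both have squared norm at most $C(d_\circ+\ell)$. Its indicator has rank one. By Gaussian concentration, $\Pr(\mathcal E^c)\le\delta^2$.

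On $\mathcal E$ we have $|Z_\circ|\le C(d_\circ+\ell)$. By (8), a Taylor polynomial of degree $C(d_\circ+\ell)$ approximates $e^{Z_\circ}$ there with relative error at most $\delta$. Let $\mathcal P_\circ$ be this polynomial times $\mathbf 1_{\mathcal E}$. Its rank is at most $e^{C(d_\circ+\ell)}$.

*Step 3: joint truncation of the bands.* Set
$$\rho_w=e^{tw/2},\qquad n_w=1+\lceil32\rho_w^2\lambda_w/c^2\rceil .$$
Write $e^z=\sum_{m\ge0}\Delta_{w,m}(z)$. Here $\Delta_{w,0}$ is the Taylor polynomial of degree $n_w$, and $\Delta_{w,m}(z)=z^{n_w+m}/(n_w+m)!$ for $m\ge1$. By (8),
$$\sum_{m\ge0}\rho_w^m|\Delta_{w,m}(z)|\le e^z+2\sum_{j>n_w}\frac{(\rho_w|z|)^j}{j!}\le e^z\big(1+e^{4\rho_w|z|-n_w}\big).$$

Define
$$\mathcal P=\sum_{(m_w):\ \sum_wwm_w\le N}\ \prod_w\Delta_{w,m_w}(Z_w).$$
Every omitted index has $\prod_w\rho_w^{m_w}\ge e^{tN/2}$. Hence
$$\mathbb E_p\big|1-\mathcal Pe^{-\sum_wZ_w}\big|^2\le e^{-tN}\,2^{k_0}\;\mathbb E_p\prod_w\big(1+e^{8\rho_wZ_w-2n_w}+e^{-8\rho_wZ_w-2n_w}\big).$$

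If $|a_w|\le8\rho_w$, then $\sum_wa_wZ_w$ is a centered quadratic form. Its matrix has norm at most $2e^{-3w_0/4}\le c/6$ and squared Frobenius norm $\frac18\sum_wa_w^2\lambda_w$. Lemma A.2(b) gives
$$\log\mathbb E_pe^{\sum_wa_wZ_w}\le\sum_wa_w^2\lambda_w/c^2 .$$
So each of the $3^{k_0}$ terms in the expanded product has expectation at most one. Taking $N=(2\ell+k_0\log6)/t\le C\ell/t$ makes the mean squared relative error at most $\delta^2$.

*Step 4: count the rank.* We have $\operatorname{rank}J_w\le n_we^{4w}$. For the last band this holds because $D\le e^{w_1}$, and for the others because $n_w\ge\lambda_w$. Therefore $\Delta_{w,m}(Z_w)$ has rank at most $e^{6w(n_w+m)}$.

The sum defining $\mathcal P$ has at most $e^N\prod_w(1-e^{-w})^{-1}\le2e^N$ terms. For $\sigma\le e^{-w}$, Lemma A.1(a) gives $w\rho_w^2\sigma^2\le f_t(\sigma^2)$. It follows that $\sum_wwn_w\le C(\mathcal H+\ell)$, and so
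$$\log\operatorname{rank}(\mathcal P_\circ\mathcal P)\le C(\mathcal H+\ell/t).$$

*Step 5: the finite-range terms.* By Steps 2 and 3, the function
$$\tilde\psi=\psi\,e^{-Z_\circ-\sum_wZ_w}\,\mathcal P_\circ\mathcal P$$
satisfies $\|\psi-\tilde\psi\|_2\le4\delta$. It is a constant multiple of $\alpha\beta\,\mathcal P_\circ\mathcal P$. For each fixed $x_\partial$, its rank is therefore at most that of $\mathcal P_\circ\mathcal P$.

Let $\mathsf r$ round $x_\partial$ down to a uniformly shifted grid of mesh $\delta$. At each point, the displacement is uniform on a cube of side $\delta$. Averaging over the shift and using $\|\partial_i\psi\|_2^2\le L/4$, we obtain
$$\mathbb E\|(\psi-\tilde\psi)\circ\mathsf r\|_2^2=\|\psi-\tilde\psi\|_2^2,\qquad\mathbb E\|\psi-\psi\circ\mathsf r\|_2^2\le C\delta^2 .$$
Also $\Pr(|x_\partial|>1/\delta)\le C\delta^2$. So for some shift, $\mathbf 1\{|x_\partial|\le1/\delta\}\,\tilde\psi\circ\mathsf r$ is within $C\delta$ of $\psi$. It involves at most $(C/\delta^2)^r$ grid cells, which adds at most $C\ell$ to the log-rank. ∎

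### C.2 Construction from score queries

**Theorem 3.5 (restated).** *Under (A1)–(A3), given $\bar\Psi\ge\Psi(\epsilon/D)$, a pure MPO-BM with Fisher and KL errors at most $\epsilon$ can be computed in time $e^{C\bar\Psi}$.*

*Proof.* By (2), every polynomial in $D/\epsilon$ is at most $e^{C\bar\Psi}$.

*Step 1: an $L^2$ approximation suffices.* Let $b=C(D/\epsilon)^{L+1}$ with $C$ large. Use the features
$$\phi_n(z)=b^{-1/2}\sin\Big(\frac{n\pi(z+b)}{2b}\Big)\,\mathbf 1_{[-b,b]}(z),\qquad n\ge1 .$$
Let $\Pi_K$ project onto the tensor products of the first $K$ features. Write $\mathcal D=2\nabla-s$ and $\|g\|_*=\|g\|_2+\|\mathcal Dg\|_2$. Note that $\mathcal D\psi=0$.

Let $\chi$ be a product of smooth cutoffs that equal one on $[1-b,b-1]$, are supported in $(-b,b)$, and have bounded first and second derivatives. Gaussian concentration gives $\|\psi-\chi\psi\|_*\le e^{-b}$.

By (A3), both $\sup_{[-b,b]^D}|s|$ and $\|\Delta(\chi\psi)\|_2$ are bounded by a fixed power of $b$. The product features are Dirichlet eigenfunctions of $-\Delta$, and those omitted by $\Pi_K$ have eigenvalue at least $(\pi K/2b)^2$. So, for a constant $\kappa$ independent of $b$ and all $K\ge1$,
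$$\|\psi-\Pi_K(\chi\psi)\|_*\le e^{-b}+b^\kappa/K,\qquad\|\Pi_Kg\|_*\le b^\kappa K\|g\|_2 .\tag{9}$$

Take $K=\lceil b^{\kappa+1}\rceil$ and $\delta_0=b^{-2\kappa-2}$. If $\|f-\psi\|_2\le\delta_0$, then (9) gives $\|\Pi_Kf-\psi\|_*\le4/b$. The normalized function $g=\Pi_Kf/\|\Pi_Kf\|_2$ then satisfies
$$D_F(g^2\Vert p)\le64/b^2\le c\epsilon .$$
The KL bound follows from (A2). Applying $\Pi_K$ does not increase bond dimension. It remains to compute an MPS $f$ within $\delta_0$ of $\pm\psi$.

*Step 2: one sweep.* Put $\delta=\delta_0/(3D)$ and $K'=\lceil2b^\kappa/\delta\rceil$. By (9), $\|\psi-\Pi_{K'}\psi\|_2\le\delta$. By Theorem 3.4 and (2), $\psi$ is within $\delta$ of rank $R=\lceil e^{C\bar\Psi}\rceil$ across each cut.

We build vectors $u^{(d)}$ of orthonormal functions of $x_1,\dots,x_d$, starting from $u^{(0)}=1$. At stage $d$, let $v=u^{(d-1)}\otimes(\phi_1,\dots,\phi_{K'})$, which has length $n\le RK'$. Define
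$$G=\int\gamma(y)\gamma(y)^\top dy,\qquad\gamma(y)=\int v(x)\psi(x,y)\,dx,$$
with $x\in\mathbb R^d$ and $y\in\mathbb R^{D-d}$.

Suppose that we have a symmetric estimate of $G$ with spectral error at most $\eta=\delta^2/(2R)$. Its top $\min\{R,n\}$ eigenvectors are the coefficients of $u^{(d)}$ in terms of $v$, and they form the $d$-th MPS core. At $d=D$ the matrix $G$ has rank at most one. There we keep one eigenvector and set $f=u^{(D)}$.

Let $\mathsf m_d$ be the squared norm of the projection of $\psi$ onto $\operatorname{span}(u^{(d)})\otimes L^2$. There are three losses at each stage.

- Truncating the features gives $\operatorname{tr}G\ge\mathsf m_{d-1}-\delta^2$.
- The eigenvalues of $G$ beyond the first $R$ sum to at most $\delta^2$, because a projection in $x$ increases neither rank nor error.
- Using estimated eigenvectors loses at most $2R\eta=\delta^2$.

Hence $\langle f,\psi\rangle^2=\mathsf m_D\ge1-3D\delta^2$. So $f$ is within $\sqrt{6D}\,\delta\le\delta_0$ of $\pm\psi$.

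*Step 3: estimate $G$.* Draw $(x,y)\sim p$ and, independently, $x'$ from the density $|v|^2/n$. Set
$$Y=\frac{n\,v(x)\,v(x')^\top}{|v(x')|^2}\cdot\frac{\psi(x',y)}{\psi(x,y)} .$$
Direct integration gives $\mathbb EY=G$ and
$$\mathbb E\|Y\|_{S^2}^2\le n\int|v(x)|^2\,p(x',y)\,dx\,dx'\,dy=n^2 .$$
By Chebyshev's inequality, the symmetrized average of $O(Dn^2/\eta^2)$ copies has error at most $\eta/2$, except with probability $1/(100D)$.

To draw $x'$, choose a component of $v$ uniformly and sample its square one coordinate at a time. Each conditional density is an MPS contraction. It is supported on $[-b,b]$ and bounded by $K'/b$, so rejection sampling takes polynomial time with high probability.

The logarithm of the amplitude ratio is half the line integral of $s$ between the two points. By Markov's inequality, with probability $0.99$ all sampled points have norm at most $e^{C\bar\Psi}$ and the average of $\|Y\|_{S^2}$ at every stage is at most $CDn$. By (A3), Riemann sums with $e^{C\bar\Psi}$ score queries then add error at most $\eta/2$.

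*Step 4: sample from $p$.* It suffices to sample within total variation $\varsigma=e^{-C\bar\Psi}$ in time $\mathrm{poly}(D,1/\varsigma)$. A coupling then replaces all the exact samples above, except with probability $0.01$.

A centered ball of radius $D^C$ has $p$-mass at least $\frac12$. With the gradient bound in (A3), this gives $p\ge e^{-D^C}$ on $[0,1]^D$. Start the diffusion $dX_\tau=s(X_\tau)\,d\tau+\sqrt2\,dW_\tau$ from the uniform law on this cube. Its density stays below $e^{D^C}p$, so Gaussian concentration bounds each fixed moment of $|X_\tau|$ by a polynomial in $D$, uniformly in time.

By (A2), the KL divergence from $p$ at time $T$ is at most $D^Ce^{-2cT}$. By Girsanov's formula and (A3), the KL divergence of the diffusion from its Euler scheme with step $h\le1$ is at most
$$\frac14\int_0^T\mathbb E\big|s(X_\tau)-s(X_{h\lfloor\tau/h\rfloor})\big|^2\,d\tau\le D^C\,Th .$$
Take $T=C\log(D/\varsigma)$ and $h=(\varsigma/D)^C$, and apply Pinsker's inequality.

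The failure probabilities sum to less than $0.1$, and the total cost is at most $e^{C\bar\Psi}$. ∎

### C.3 The characterization

*Proof of Theorem 3.6.* By (A2) and Pinsker's inequality, each of the three criteria implies $L^1$ error at most $C\sqrt\epsilon$. When $\epsilon$ is below a constant, this is at most $\epsilon^{1/4}\le10^{-3}$. Theorem 3.1, (2) and $D\le1/\epsilon$ then give
$$\Psi(\epsilon)\le4\Psi(\epsilon^{1/4})\le C\log\big(R(\epsilon)/\epsilon\big).$$
Otherwise $D$ and $\Psi(\epsilon)$ are bounded, and $\Psi(\epsilon)\le C\log(R(\epsilon)/\epsilon)$ holds trivially.

For the other direction, apply Theorem 3.5 with accuracy $\epsilon^2/2$. Its output meets all three criteria, and $\Psi(\epsilon^2/(2D))\le4\Psi(\epsilon)$ by (2). Taking $\bar\Psi=4\Psi(\epsilon)$ gives $\log(R(\epsilon)/\epsilon)\le C\Psi(\epsilon)$. Taking $\bar\Psi=C\log(\bar R/\epsilon)$ gives the algorithmic statement. ∎

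*Proof of Corollary 3.7.* Assume statement 1. Theorem 3.6 gives $\Psi(1/D)<C'\log D$ for a constant $C'$. At each cut, some $t$ therefore satisfies $t\ge t_0:=1/C'$ and $\mathcal H_t(J^{(d)})\le C'\log D$. By monotonicity, the same bound holds at $t_0$. The ratio
$$\frac{f_{t_0}(u)}{u^{1-t_0}}=\frac{(1+u)^{t_0}-u^{t_0}}{t_0}$$
is bounded away from zero on $(0,L^2]$. This proves statement 2 with $\nu=2-2t_0$.

Assume statement 2. Since $\|J\|\le L$, we may take $\nu\ge1$. With $t=1-\nu/2$, Lemma A.1(a) gives $\Psi(\epsilon/D)=O(\log(D/\epsilon))$. Theorem 3.5 then gives statement 3. Finally, statement 3 implies statement 1 by taking $\epsilon=1/D$. ∎
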